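# Optimal rate of transitions between stationary states in the Langevin model with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear Langevin model with independent additive and multiplicative white noise has power-law stationary distributions, among them the $q$-Gaussians. We determine how fast it can be driven from one stationary state to a different one by a deterministic, time-dependent relaxation rate $\lambda(t)$ and input $I(t)$, when the noise strengths are fixed. The least Kullback-Leibler divergence from the target at time $T$ is $\exp[-\Gamma T+o(T)]$ as $T\to\infty$, where $\Gamma=\pi\lambda_*^2/2\alpha^2$. Here $\lambda_*$ is the relaxation rate of the target and $\alpha>0$ is the strength of the multiplicative noise. The lower bound holds for controls of any size, and for the generalized Kullback-Leibler divergence of every positive order. The matching protocols consist of an initial compression followed by an exponentially small modulation. They exceed the rate set by the edge of the continuous Fokker-Planck spectrum by exactly the factor $\pi/2$. Consequences for the $q$-moment and maximum-entropy methods are discussed.

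## 1. INTRODUCTION

The Langevin model with multiplicative noise is a standard dynamical origin of the $q$-Gaussian distribution [1,2], which maximizes the Tsallis entropy $S_q=(1-\int p^q dx)/(q-1)$ [3] under constraints on the escort moments. The associated distance between two densities is the generalized Kullback-Leibler divergence,

$$K_s(p\,|\,p')=\frac{1}{s-1}\left[\int p^s\,p'^{\,1-s}dx-1\right],\qquad s>0, \tag{1}$$

where $K_1=\int p\ln(p/p')\,dx$.

Hasegawa [4] studied the transient response of this model to changes of the input and of the relaxation rate. He proposed an approximate solution of the Fokker-Planck equation (FPE) in which the density keeps its stationary form, with time-dependent parameters. Within that approximation, suitable controls join any two stationary states exactly, in any time (Sec. 3.2).

For additive noise alone such shortcuts do exist [5,6]. They have also been studied for Lévy noise [7] and for run-and-tumble particles [8], and the mean work has been optimized for traps of noisy stiffness [9]. For parabolic equations with discrete spectrum, bilinear controls give arbitrarily fast local stabilization [10], and even superexponential stabilization or exact arrival [11], under spectral and nondegeneracy conditions. A continuous spectrum can obstruct exact arrival, as Micu and Zuazua showed for the heat equation on a half-line with linear boundary control [12]. The present model has a continuous spectrum [13]. To our knowledge, its best achievable rate has not been determined.

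The purpose of this paper is to find that rate, allowing controls of any size. The lower bound uses complex moments of a random affine recursion, whose poles are familiar from the stationary theory [14,15], together with subharmonic functions [16]. The construction follows the idea of the moment method of Fattorini and Russell [17], in which controls come from entire functions with prescribed zeros. It also uses interpolation in the manner of Walsh [18].

In Sec. 2 we describe the model, state the result and prove its two halves. Section 3 compares it with free relaxation and with the $q$-moment and maximum-entropy methods. Section 4 is our conclusion. Two lemmas needed for the construction are proved in the Appendix.

## 2. Controlled Langevin model

### 2.1 Adopted model

We consider the Stratonovich equation

$$dx=[-\lambda(t)x+I(t)]\,dt+\alpha\,x\circ dW+\beta\,dB, \tag{2}$$

where $\alpha,\beta>0$ are fixed and $W,B$ are independent Wiener processes, independent of $x_0$. A *protocol* is a pair of deterministic, bounded, measurable real functions $\lambda(t),I(t)$ on $[0,T]$. It may depend on $T$. Neither a sign nor a common bound is imposed. The density of $x_T$ is denoted by $p_T$.

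For constant $\lambda>0$ and $I$, the stationary density is [4]

$$p_{\lambda,I}(x)\propto(\beta^2+\alpha^2x^2)^{-1/(q-1)}\exp\left[\frac{2I}{\alpha\beta}\tan^{-1}\frac{\alpha x}{\beta}\right],\qquad q=1+\frac{2\alpha^2}{2\lambda+\alpha^2}. \tag{3}$$

The target is $p_*=p_{\lambda_*,I_*}$ with $\lambda_*>0$. From now on $q$ is its entropic index.

### 2.2 Optimal rate

**Theorem.** *Suppose that $x_0$ has a stationary density $p_{\lambda_0,I_0}\neq p_*$, or that $x_0=0$. Let $\mathcal K_s(T)$ be the infimum of $K_s(p_T|p_*)$ over all protocols, and put*

$$\Gamma=\frac{\pi\lambda_*^2}{2\alpha^2}=\frac{\pi}{4}\left(\frac{3-q}{q-1}\right)\lambda_* . \tag{4}$$

*(a) For every $s>0$, we have $\mathcal K_s(T)\ge e^{-\Gamma T-o(T)}$ as $T\to\infty$.*

*(b) For $0<s\le1$, we have $\mathcal K_s(T)\le e^{-\Gamma T+o(T)}$. If $x_0=0$, this holds for every $s>0$. In that case each rate below $\Gamma$ is reached by smooth protocols whose uniform distance from $(\lambda_*,I_*)$ is exponentially small in $T$.*

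In the proofs we measure time in units of $1/\alpha^2$ and $x$ in units of $\beta/\alpha$, so that $\alpha=\beta=1$. We write $k=\lambda_*$ and $k_0=\lambda_0$. Then $\Gamma=\pi k^2/2$. The noise average is $\langle\cdot\rangle$, and $\|X\|_m=\langle|X|^m\rangle^{1/m}$ for $m>0$. Positive constants $c,C$ may change from line to line, but never depend on $T$ or on the protocol.

Let $H^2=\int(\sqrt{p_T}-\sqrt{p_*})^2dx$. We have $K_s=\int f_s(p_T/p_*)p_*\,dx$ with $f_s(u)=[u^s-1-s(u-1)]/(s-1)$. The ratio $f_s(u)/(\sqrt u-1)^2$ is continuous and positive on $[0,\infty)$. At infinity it tends to $s/(1-s)$ for $s<1$, and to infinity otherwise. Hence

$$K_s\ge cH^2,\qquad\text{and}\qquad K_s\le CH^2\ \text{ if } s<1\text{ or }p_T\le Cp_* . \tag{5}$$

### 2.3 Lower bound

#### 2.3.1 Complex moments

Let $T$ be a positive integer. By linearity,

$$x_T=Ae^{W_T}x_0+x_T^0,\qquad A=\exp\left(-\int_0^T\lambda\,dt\right),$$

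where $x^0$ is the solution started at zero. All moments of $x^0_T$ are finite. When $x_0=0$ we use the conventions $A=0$ and $k_0=\infty$.

For $\kappa>0$ we measure the size of a protocol by

$$R=R_T(\kappa)=\max\{1,\ \|x_T^0\|_{2\kappa},\ Ae^{\kappa T}\},\qquad \nu=Ae^{\kappa T}/R\le 1. \tag{6}$$

It is nondecreasing in $\kappa$. Replacing $x_0$ by an independent copy $x_0'$ changes $x_T$ by a variable of norm $Ae^{\kappa T}\|x_0-x_0'\|_{2\kappa}$. This gives

$$R_T(\kappa)\le C(1+\|x_T\|_{2\kappa})\qquad\text{for }\kappa<k_0. \tag{7}$$

After rescaling and centering, every protocol becomes a recursion with uniformly bounded forcing.

**Lemma 1.** *Let $Y_j=W_{j+1}-W_j-\kappa$. There are variables $\xi_j$, depending only on the noise increments in $[j,j+1]$, such that the recursion*

$$z_{j+1}=e^{Y_j}z_j+\xi_j \tag{8}$$

*carries $z_0=\nu x_0$ to $z_T=x_T/R$, and $z_0^0=0$ to $z^0_T=x_T^0/R$. For every $m$, $\|\xi_j\|_m$ is bounded by a constant depending only on $m$ and $\kappa$.*

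*Proof.* Put $b(t)=\exp\int_t^T(\kappa-\lambda)\,du$, $y=bx$ and $y^0=bx^0$. Then

$$dy=(-\kappa y+bI)\,dt+y\circ dW+b\,dB .$$

Resample the noise before time $j$, and denote the resulting solution by a prime. We have

$$x^0_T-x_T^{0\prime}=e^{Y_j+\cdots+Y_{T-1}}(y_j^0-y_j^{0\prime}).$$

Since $\langle e^{2\kappa Y_i}\rangle=1$, it follows that $\|y_j^0-y_j^{0\prime}\|_{2\kappa}\le CR$. By Fubini's theorem there is a number $c_j$ with $\|y_j^0-c_j\|_{2\kappa}\le CR$. We may take $c_0=c_T=0$. Define $z_j=(y_j-c_j)/R$, and likewise $z_j^0$. Both satisfy Eq. (8), and $\xi_j=z^0_{j+1}-e^{Y_j}z_j^0$ has $\|\xi_j\|_{2\kappa}\le C$.

It remains to compare the moments of $\xi_j$. Up to an additive constant, $R\xi_j$ is the value at time $j+1$ of the solution started from $c_j$ at time $j$. Write that solution as its mean $\mu(t)$ plus $\tilde y_t$. In Itô form,

$$d\tilde y=(\tfrac12-\kappa)\tilde y\,dt+(\tilde y+\mu)\,dW+b\,dB,\qquad \tilde y_j=0.$$

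Let $Q^2=\int_j^{j+1}(\mu^2+b^2)\,dt$. The Burkholder-Davis-Gundy and Gronwall inequalities give $\|\tilde y_{j+1}\|_m\le CQ$. The identity

$$\frac{d\langle\tilde y^2\rangle}{dt}=(2-2\kappa)\langle\tilde y^2\rangle+\mu^2+b^2$$

gives $\|\tilde y_{j+1}\|_2\ge cQ$. As $\tilde y$ has mean zero, $\|\xi_j\|_m\le C\|\xi_j\|_2$ for every $m$. Hölder interpolation then yields $\|\xi_j\|_2\le C\|\xi_j\|_{2\kappa}\le C$. ∎

Fix a smooth nondecreasing step $\Theta$, equal to 0 for $z\le1$ and to 1 for $z\ge2$. For complex $\theta$ define

$$F_\theta(z)=\Theta(z)z^\theta,\qquad E_\kappa(\theta)=\kappa\theta-\theta^2/2 . \tag{9}$$

Let $w(\theta)=\max\{0,-\mathrm{Re}\,E_\kappa(\theta)\}$ for $\mathrm{Re}\,\theta>0$, and $w=0$ otherwise. This function is continuous and nondecreasing in $\mathrm{Re}\,\theta$. It vanishes for $\mathrm{Re}\,\theta\le2\kappa$.

For $\pm x>1$, the initial stationary density equals $|x|^{-2k_0-1}$ times a convergent power series in $1/|x|$. We denote its leading coefficients by $t_0^\pm$, and those of $p_*$ by $t_*^\pm$. From Eq. (3),

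$$t_0^+/t_0^-=e^{2\pi I_0},\qquad t_*^+/t_*^-=e^{2\pi I_*}. \tag{10}$$

**Lemma 2.** *The function $M^0(\theta)=\langle F_\theta(x^0_T/R)\rangle$ is entire. The function $M(\theta)=\langle F_\theta(x_T/R)\rangle$ continues from $\mathrm{Re}\,\theta<2k_0$ to the plane, with at most simple poles at $2k_0+n$, $n=0,1,\dots$. Moreover,*

$$|M^0(\theta)|\le CT^Ce^{Tw(\theta)},\qquad |M(\theta)-M^0(\theta)|\le C\nu^c\,T^Ce^{Tw(\theta)}. \tag{11}$$

*The first bound holds on compact sets, and the second on compact sets avoiding the points $2k_0+n$. For finite $k_0$,*

$$\mathrm{Res}_{\theta=2k_0}M=-t_0^+\,\nu^{2k_0}e^{-TE_\kappa(2k_0)}. \tag{12}$$

*Proof.* For $\mathrm{Re}\,\theta\le N$ and real $z$, write

$$\langle F_\theta(e^{Y_j}z+\xi_j)\rangle=\sum_{n=0}^N h_{jn}(\theta)F_{\theta-n}(z)+f_{j\theta}(z),\qquad h_{jn}=\binom{\theta}{n}\langle e^{(\theta-n)Y_j}\xi_j^n\rangle .$$

The coefficients are bounded by Lemma 1, and $h_{j0}=e^{-E_\kappa(\theta)}$.

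The remainder $f_{j\theta}$ and its $z$-derivative are bounded, locally uniformly in $\theta$. For $z\le2$ this follows directly from the moment bounds. For $z>2$, use Taylor's formula on the event $\{e^{Y_j}z\ge4,\ |\xi_j|\le e^{Y_j}z/2\}$. The complementary event has probability $O(z^{-m})$ for every $m$.

Thus $M_j(\theta)=\langle F_\theta(z_j)\rangle$ satisfies

$$M_{j+1}(\theta)=e^{-E_\kappa(\theta)}M_j(\theta)+\sum_{n=1}^Nh_{jn}M_j(\theta-n)+\langle f_{j\theta}(z_j)\rangle . \tag{13}$$

The same equation holds for $M_j^0$ and $z_j^0$, with $M^0_0=0$.

Integrating the tail series term by term over $z\ge2$ continues $M_0$ with the stated poles. Its residue at $2k_0$ is $-t_0^+\nu^{2k_0}$, and it is $O(\nu^{2k_0})$ away from the poles. Equation (13) now gives the continuation of every $M_j$, as well as Eq. (12).

For $c=\min(1,\kappa,k_0)$ we have $\langle|z_j-z_j^0|^c\rangle\le C\nu^c$. Averages of a bounded Lipschitz function at $z_j$ and $z_j^0$ therefore differ by $O(\nu^c)$. This applies to $f_{j\theta}$, and to $F_\theta$ when $\mathrm{Re}\,\theta\le0$.

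Finally, use induction on the strips $m-1<\mathrm{Re}\,\theta\le m$, $m\ge1$. There $|e^{-E_\kappa(\theta)}|\le e^{w(\theta)}$ and $w(\theta-n)\le w(\theta)$. Summing Eq. (13) bounds $|M^0_j|$ by $C(1+j)^me^{jw}$, and $|M_j-M_j^0|$ by $\nu^c$ times the same quantity. ∎

Everything above also applies to $-x$. In particular, for real $\theta>0$,

$$\langle|x_T^0|^\theta\rangle\le CT^CR^\theta e^{Tw(\theta)}, \tag{14}$$

and the same bound holds for $x_T$ if $\theta<2k_0$.

#### 2.3.2 Proof of part (a)

Suppose that (a) fails. By Eq. (5), there are protocols along a sequence $T\to\infty$ with

$$H\le e^{-rT},\qquad r>\pi k^2/4. \tag{15}$$

Waiting with the constant parameters $(k,I_*)$ cannot increase $H$. After slightly decreasing $r$, we may therefore take $T$ to be an integer. We also pass to a subsequence on which $a=\lim T^{-1}\ln A$ exists in $[-\infty,\infty]$. All limits below are along this sequence.

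**Choice of $\kappa$**

First take $\kappa$ so small that $2\kappa<\min(k,k_0)$ and $2\kappa^2<r$. Since $w(4\kappa)=4\kappa^2$, the Cauchy-Schwarz inequality and Eq. (14) give

$$\langle|x_T|^{2\kappa}\rangle\le C+CH\left(1+\langle|x_T|^{4\kappa}\rangle\right)^{1/2}\le C+CT^Ce^{-(r-2\kappa^2)T}R^{2\kappa}.$$

Together with Eq. (7), this shows that $R_T(\kappa)$ is bounded. We may thus fix

$$\kappa=\sup\{\kappa'\in(0,k]:\ R_T(\kappa')=e^{o(T)}\}>0. \tag{16}$$

For $\kappa'<\kappa$, Eq. (14) with parameter $\kappa'$ gives $R_T(\kappa)\le CT^CR_T(\kappa')e^{(\kappa-\kappa')T}$. Hence

$$R=R_T(\kappa)=e^{o(T)},\qquad T^{-1}\ln\nu\to a+\kappa\le0 .$$

**Exponent of the error**

Let $M_*(\theta)$ be the continuation of $\int F_\theta(x/R)p_*\,dx$. By the tail series, it has at most simple poles at $2k+n$ and is locally bounded elsewhere, uniformly in $R\ge1$. Its residue at $2k$ is $-t_*^+R^{-2k}$.

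Put $\Delta=M-M_*$. Fix an entire function $\Pi$ whose zeros are simple and are exactly the points $2k_0+n$ and $2k+n$, $n\ge0$.

For entire functions $f_T$ that are locally bounded by $e^{CT}$, define

$$\phi[f](\theta)=\lim_{\rho\downarrow0}\ \limsup_{T\to\infty}\ \frac1T\ln\sup_{|\theta'-\theta|\le\rho}|f_T(\theta')| .$$

This function is upper semicontinuous. By Fatou's lemma it is subharmonic or identically $-\infty$. Write $\phi=\phi[\Pi\Delta]$. Lemma 2, with the maximum modulus principle at the zeros of $\Pi$, gives

$$\phi\le w. \tag{17}$$

We shall use the extended maximum principle [16]. In a strip or a slit half-plane, a subharmonic function that is bounded above is dominated by any bounded harmonic function that dominates it at the finite boundary points.

We claim that

$$\phi(\theta)\le-r\qquad\text{for }0\le\mathrm{Re}\,\theta\le\kappa. \tag{18}$$

Let $X=e^{rT/\kappa}$ and $\sigma=\mathrm{Re}\,\theta$. Split $\Delta=\Delta_<+\Delta_>$, where

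$$\Delta_<=\int_1^XF_\theta(x/R)(p_T-p_*)\,dx$$

is entire. With $d=\sqrt{p_T}-\sqrt{p_*}$, we have $p_T-p_*=2d\sqrt{p_*}+d^2$. Also $p_*\le Cx^{-2\kappa-1}$ for $x\ge1$. Therefore

$$|\Delta_<(\theta)|\le C\sqrt T\,e^{-rT}X^{\max(0,\sigma-\kappa)}. \tag{19}$$

Equations (17) and (19) give $\phi[\Pi\Delta_>]\le0$ for $\sigma\le2\kappa$. For $\sigma\le0$,

$$|\Delta_>|\le\int_X^\infty(p_T+p_*)\,dx\le 3\int_X^\infty p_*\,dx+2H^2\le Ce^{-2rT}.$$

Apply the maximum principle on the strips $-\epsilon\le\sigma\le2\kappa$, and let $\epsilon\downarrow0$. We obtain $\phi[\Pi\Delta_>]\le-2r(1-\sigma/2\kappa)$. With Eq. (19), this proves Eq. (18).

**The factor $\pi/2$**

Put $\gamma_\kappa=\kappa^2/2$. The map $E=E_\kappa(\theta)$ takes $\mathrm{Re}\,\theta>\kappa$ conformally onto the plane slit along $[\gamma_\kappa,\infty)$. In this coordinate, $\phi\le0$ in the right half-plane and $\phi\le-r$ on the slit. The bounded harmonic function $(2/\pi)\,\mathrm{Re}\arcsin(E/\gamma_\kappa)$ is 0 on the imaginary axis and 1 on the slit. Hence

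$$\phi\le-\frac{2r}{\pi}\,\mathrm{Re}\arcsin\frac{E}{\gamma_\kappa}\qquad\text{for }\mathrm{Re}\,E>0. \tag{20}$$

In the left half-plane, $\phi\le-\mathrm{Re}\,E$. Averaging over a small circle $|E|=\rho$ gives

$$\phi(2\kappa)\le\frac{\rho}{\pi}\left(1-\frac{2r}{\pi\gamma_\kappa}\right)+O(\rho^3)<0,$$

because $r>\pi k^2/4\ge\pi\gamma_\kappa/2$. Combining this with Eqs. (18) and (20), we obtain

$$\phi(\theta)<-E_\kappa(\theta)\qquad\text{for real }0<\theta\le2\kappa. \tag{21}$$

The same inequality holds for $-x$.

**Contradiction**

(1) Suppose that $a+\kappa=0$ and $k_0\le\kappa$. If $k_0<k$, then $M_*$ is regular at $2k_0$. Equation (12) gives $\phi(2k_0)\ge-E_\kappa(2k_0)$, contrary to Eq. (21).

If $k_0=k$, then $\kappa=k$ and $I_0\ne I_*$. By Eq. (21), both residues $t_*^\pm R^{-2k}-t_0^\pm\nu^{2k}$ are exponentially small. The vectors $(t_*^+,t_*^-)$ and $(t_0^+,t_0^-)$ are linearly independent by Eq. (10). Thus $R^{-2k}$ is exponentially small, contrary to $R=e^{o(T)}$.

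In the remaining cases either $a+\kappa<0$ or $k_0>\kappa$. If $a+\kappa<0$, put $(\hat x,\hat M)=(x_T^0,M^0)$. Otherwise put $(\hat x,\hat M)=(x_T,M)$. Near $2\kappa$, the function $\hat M$ is then a convergent average. By Eqs. (11) and (21), $\Pi(\hat M-M_*)$ is exponentially small in a fixed disc around $2\kappa$.

(2) Suppose that $\kappa=k$. The value of $\Pi(\hat M-M_*)$ at $2k$ is $\Pi'(2k)t_*^+R^{-2k}$, which is not exponentially small.

(3) Suppose that $\kappa<k$. Choose $\kappa'\in(\kappa,k)$ close to $\kappa$, with $\Pi(2\kappa')\ne0$. Then $\hat M(2\kappa')$ is bounded, and so is its counterpart for $-\hat x$. Hence $\|\hat x\|_{2\kappa'}\le CR$. If $\hat x=x^0_T$, we can arrange $a+\kappa'<0$. Otherwise we can arrange $\kappa'<k_0$ and use Eq. (7). Either way $R_T(\kappa')=e^{o(T)}$, contrary to Eq. (16).

This proves part (a). ∎

### 2.4 Construction of protocols

#### 2.4.1 Spectral equations

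We first take $x_0=0$. For $v=(v_1,v_2)$ continuous with $\|v\|_\infty\le1/4$, consider

$$dy=(-ky+I_*+v_1)\,dt+y\circ dW+\sqrt{1+2v_2}\,dB,\qquad y_0=0. \tag{22}$$

If $v$ is smooth, then $x=y/\sqrt{1+2v_2}$ solves Eq. (2) with

$$\lambda(t)=k+\frac{\dot v_2}{1+2v_2},\qquad I(t)=\frac{I_*+v_1}{\sqrt{1+2v_2}}. \tag{23}$$

Our controls vanish at the final time, so that $x=y$ there. The generator of Eq. (22) is $L+v_1\partial_y+v_2\partial_y^2$, where

$$L=\tfrac12(1+y^2)\partial_y^2+[(\tfrac12-k)y+I_*]\partial_y .$$

The operator $-L$ is self-adjoint in $L^2(p_*)$. The substitution $y=\sinh u$ and the ground-state transformation turn it into a Schrödinger operator whose potential tends exponentially to $\gamma=k^2/2$ at both ends. Its spectrum thus consists of the simple eigenvalue 0, finitely many eigenvalues in $(0,\gamma)$, and $[\gamma,\infty)$.

Let $\psi_E$ be the column of the two solutions of $L\psi=-E\psi$ with $\psi_E(0)=(1,0)^{\mathsf T}$ and $\psi_E'(0)=(0,1)^{\mathsf T}$. They are entire in $E$ and grow at most polynomially in $y$, locally uniformly in $E$.

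The Weyl-Titchmarsh expansion theorem [19] provides a positive matrix measure $\mathsf m$, finite on bounded sets and supported on the spectrum, with the following property. If $p_T\le Cp_*$ and the controls vanish after $T$, then

$$K_2(p_{T+t}|p_*)=\int_{E>0}e^{-2Et}\,U^{\mathsf T}\,d\mathsf m(E)\,U,\qquad U(E)=\langle\psi_E(y_T)\rangle . \tag{24}$$

Itô's formula gives

$$U(E)=e^{-ET}\psi_E(0)+\int_0^Te^{-E(T-t)}\,\mathsf g_t(E)\,v(t)\,dt, \tag{25}$$

where the matrix $\mathsf g_t(E)$ has columns $\langle\psi_E'(y_t)\rangle$ and $\langle\psi_E''(y_t)\rangle$. This equation is nonlinear in $v$, since $\mathsf g_t$ depends on $v$.

Let $D_\rho=\{\mathrm{Re}\,\zeta\ge0,\ |\zeta|\le\rho\}$ and $\hat u(\zeta)=\int_0^\infty e^{-\zeta\tau}u(\tau)\,d\tau$. The next two lemmas are proved in the Appendix.

**Lemma 3.** *There is a matrix $\mathsf g(E)$, analytic and invertible for $\mathrm{Re}\,E>0$ and real for real $E$, with the following property. Let $c_*=\min(1,k/2)$. For every sufficiently small $\epsilon>0$ and every $\rho>\gamma$,*

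$$|\mathsf g_t(E)-\mathsf g(E)|\le C\left(\|v\|_\infty^{c_*}+e^{-\epsilon t/2}\right)\qquad\text{on }\epsilon+D_\rho, \tag{26}$$

*where $C$ is independent of $v$ and $t$.*

**Lemma 4.** *Let $\Sigma\subset(0,\infty)$ be the union of an interval $[b_1,b_2]$ and a finite set, and let $0<r<\pi b_1/2$. Fix $\eta>0$ sufficiently small, and then $\rho$ sufficiently large. Consider functions $G$ that are analytic on $D_\rho$ and real on the real axis, with the supremum norm on $D_\rho$. For all large $S$ there is a linear map from these functions to real smooth functions $u$ supported in $(0,S+1)$, such that*

$$\|u\|_\infty+\|\dot u\|_\infty\le e^{3\eta S}\|G\|,\qquad \sup_\Sigma|\hat u-G|\le e^{-(r-2\eta)S}\|G\| . \tag{27}$$

#### 2.4.2 Proof of part (b)

**Choice of parameters**

Fix $0<r<\pi\gamma/2$ and a small $\delta>0$ with $r/\delta>\gamma$. Choose $\epsilon$ as in Lemma 3, below the positive spectrum, and so small that $r<\pi(\gamma-\epsilon)/2$. Let $\epsilon+\Sigma$ be the part of the spectrum in $(0,r/\delta]$. Choose $\eta\le c_*\epsilon\delta/8$ and $\rho>\gamma$ as in Lemma 4. Put $S=(1-\delta)T-1$.

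Let $\mathcal U$ be the set of $\mathbb R^2$-valued functions supported in $[0,S+1]$ whose supremum norm and Lipschitz constant are at most $e^{-(\epsilon-4\eta)T}$. This set is convex, and compact in the supremum norm. For $u\in\mathcal U$ take

$$v(T-\tau)=e^{\epsilon\tau}u(\tau).$$

Then $v$ is supported in $[\delta T,T]$, and $\|v\|_\infty\le e^{-\epsilon\delta T/2}$.

**Fixed point**

With $E=\epsilon+\zeta$, Eq. (25) becomes $\mathsf g^{-1}U=\hat u+G_u$, where

$$G_u(\zeta)=e^{-ET}\mathsf g^{-1}\psi_E(0)+\int_0^{S+1}e^{-\zeta\tau}\left(\mathsf g^{-1}\mathsf g_{T-\tau}-1\right)u(\tau)\,d\tau .$$

By Lemma 3,

$$\|G_u\|\le Ce^{-\epsilon T}+CT\,e^{-c_*\epsilon\delta T/2}\,e^{-(\epsilon-4\eta)T}\le CTe^{-\epsilon T}.$$

Apply Lemma 4 to each component of $-G_u$. For large $T$ the result lies in $\mathcal U$. The resulting map of $\mathcal U$ is continuous, because the solution of Eq. (22) depends continuously on $v$ in every $L^m$.

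Schauder's theorem gives a fixed point. It is smooth, and by Eq. (23) it defines a protocol exponentially close to $(k,I_*)$. Since $2\eta<\epsilon$, Eq. (27) gives

$$\sup_{\epsilon+\Sigma}|U|\le Ce^{-r(1-\delta)T}. \tag{28}$$

**High frequencies**

Let $P_1(x,y)$ be the uncontrolled transition density over one unit of time. Given $W$, the solution is Gaussian. Its variance does not depend on $x$ and has finite negative moments, so $P_1\le C$. Reversibility gives

$$P_1(x,y)\le C\,p_*(y)/p_*(x). \tag{29}$$

Moreover $|p_*'|+|p_*''|\le Cp_*$. Hence $p_*\exp(C\int_1^t|v|\,dt')$ is a supersolution of the FPE of Eq. (22). Since $v=0$ on $[0,1]$, the comparison principle shows that the density of $y_t$ is at most $Cp_*$ for all $t\ge1$.

After time $T$ we wait for a further time $\delta T$. In Eq. (24), use Eq. (28) for $E\le r/\delta$ and $K_2(p_T|p_*)\le C$ for the rest. We get

$$K_2(p_{(1+\delta)T}\,|\,p_*)\le Ce^{-2r(1-\delta)T}+Ce^{-2rT}.$$

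The achieved rate $2r(1-\delta)/(1+\delta)$ can be made arbitrarily close to $\pi\gamma=\Gamma$. By Eq. (5), this proves (b) for $x_0=0$ and every $s>0$.

**Stationary initial state**

Precede the protocol just constructed by one unit of time with $(\lambda,I)=(m,0)$. As $m\to\infty$, the state at the end of this compression tends to zero in $L^{k_0}$.

Let $P(x,\cdot)$ be the final density when the constructed protocol starts from $x$. By Eq. (29) and comparison, $P(x,\cdot)\le Cp_*/p_*(x)$. Hence $K_1(P(x,\cdot)|p_*)\le C\ln(2+|x|)$, and this divergence is continuous in $x$ by dominated convergence.

Convexity of $K_1$ and uniform integrability now show that the upper limit of the final divergence, as $m\to\infty$, is at most $K_1(P(0,\cdot)|p_*)$. This proves (b) for $s=1$, and Eq. (5) gives it for $s<1$. ∎

## 3. Discussion

### 3.1 Free relaxation

Take $x_0=0$, $I_*=0$ and $\lambda_*\le2\alpha^2$, that is, $q\ge7/5$. There is then no even eigenfunction with a positive eigenvalue below the continuum [13]. For constant parameters, Eqs. (5), (24) and (25) give, in the original units,

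$$K_s(p_T|p_*)=\exp[-\lambda_*^2T/\alpha^2+o(T)].$$

Exponentially small modulations multiply this rate by any factor below $\pi/2$. Controls of arbitrary strength cannot exceed that factor.

The optimal rate does not depend on $\beta$, on $I_*$ or on the initial stationary state. It diverges as $\alpha\to0$, in agreement with the exact shortcuts of the additive model [5].

### 3.2 The $q$-moment method

For an uncoupled unit, the approximation of Ref. [4] specifies the density by the current value of $q$ and by two parameters obeying

$$\frac{d\mu_q}{dt}=-\lambda\mu_q+I,\qquad \frac{d\sigma_q^2}{dt}=-2\lambda\sigma_q^2+\alpha^2\mu_q^2+\beta^2 .$$

One may prescribe a smooth path with $\sigma_q^2>0$ and solve these equations for $\lambda$ and $I$. The approximation therefore allows exact arrival at any time. Part (a) shows that the true FPE always leaves an error for large $T$, and part (b) gives its exact exponent.

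For a simple step in $\lambda$ with $I=0$, the approximation predicts that $K_1$ decays at the rate $4\lambda_*$. When $\alpha^2>\pi\lambda_*/8$, no protocol achieves this rate. The step examples of Ref. [4], with $\alpha=0.5$ and $\lambda\ge1$, lie on the weak-noise side of this threshold.

### 3.3 Maximum-entropy method

For $I_*=0$, the function $p_*^{1-q}$ is affine in $x^2$. Suppose that $p_T$ has the same second moment as $p_*$ under the escort distribution of order $q$. Then $\int p_T^qp_*^{1-q}dx=\int p_T^qdx/\int p_*^qdx$, and hence

$$S_q[p_*]-S_q[p_T]=\left(\int p_*^q\,dx\right)K_q(p_T|p_*)\ge e^{-\Gamma T-o(T)} .$$

For the initial states of the Theorem, $\Gamma$ thus also limits how fast the constrained maximum of the Tsallis entropy can be approached.

## 4. Conclusion

We have studied transitions between distinct stationary states of the linear Langevin model, with fixed additive and multiplicative noise and deterministic controls $\lambda(t)$ and $I(t)$. We have shown the following:

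(i) the optimal large-time decay rate of the Kullback-Leibler divergence is exactly $\Gamma=\pi\lambda_*^2/2\alpha^2$;

(ii) no generalized divergence of positive order decays at a faster exponential rate;

(iii) from $x_0=0$, every smaller rate is reached by an exponentially small modulation of the target parameters.

For orders $s>1$ and a stationary initial state, we have proved only the lower bound. The size of the $o(T)$ correction also remains open.

## Appendix: Proofs of Lemmas 3 and 4

**Convergence of the response matrix**

Let $y^*$ be the stationary uncontrolled solution driven by the same noise as $y$. With $Z_t=W_t-kt$,

$$y_t-y_t^*=-e^{Z_t}y_0^*+\int_0^te^{Z_t-Z_u}\left[v_1\,du+(\sqrt{1+2v_2}-1)\,dB_u\right].$$

By Dufresne's identity [20], $\int_0^\infty e^{Z_u}du$ and $(\int_0^\infty e^{2Z_u}du)^{1/2}$ have finite moments of all positive orders below $2k$. Time reversal and conditioning on $W$ therefore give

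$$\|y_t-y_t^*\|_{3k/2}\le C(\|v\|_\infty+e^{-kt/4}).$$

Take $\epsilon\le kc_*/2$ and write $e_t=\|v\|_\infty^{c_*}+e^{-\epsilon t/2}$. Hölder's inequality with exponents $3$ and $3/2$ yields

$$\left|\langle f(y_t)\rangle-\int fp_*\,dy\right|\le Ce_t\qquad\text{if }|f|+|f'|\le(1+|y|)^k. \tag{A1}$$

Let $d_t(\theta)=\langle F_\theta(y_t)\rangle-M_*(\theta)$, where $M_*$ is now taken with $R=1$. We claim that $d_t=O(e_t)$ on bounded subsets of

$$\{\mathrm{Re}\,\theta\le k\}\cup\{\mathrm{Re}\,\theta>k,\ \mathrm{Re}\,E_k(\theta)\ge\epsilon\}.$$

This set is closed, contains no pole of $M_*$, and is preserved by $\theta\mapsto\theta-1$. On its first part the claim is Eq. (A1). On the second part use

$$LF_\theta=-E_k(\theta)F_\theta+\theta I_*F_{\theta-1}+\tfrac12\theta(\theta-1)F_{\theta-2}+f_\theta,$$

where $f_\theta$ is smooth and supported in $[1,2]$. The stationary average of the right side vanishes for $\mathrm{Re}\,\theta<2k$, and hence also after continuation. Including the control terms, Itô's formula gives

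$$\dot d_t(\theta)=-E_k(\theta)d_t(\theta)+O\big(|d_t(\theta-1)|+|d_t(\theta-2)|+e_t\big).$$

Induction over vertical strips proves the claim. It holds equally for $F_\theta(-y)$.

The equation $L\psi=-E\psi$ has a regular singular point at infinity. Its exponents are $\theta$ and $2k-\theta$, where $E=E_k(\theta)$ and $\mathrm{Re}\,\theta\ge k$. They differ by an integer only when $E=\gamma-j^2/8$ for an integer $j$. For small $\epsilon$, the boundary of $\epsilon+D_\rho$ avoids these values.

On that boundary, the Frobenius series express $\psi_E'$ and $\psi_E''$ as finite combinations of the $F_{\theta-n}(\pm y)$ and of a function allowed in Eq. (A1). The coefficients are bounded. Thus $\mathsf g_t$ lies within $Ce_t$ of a limit independent of $v$ and $t$.

Since $\mathsf g_t$ is entire, the maximum modulus principle extends the convergence for $v=0$, and then the estimate, to the interior. This defines an analytic matrix $\mathsf g$ for $\mathrm{Re}\,E>0$ and proves Eq. (26). Near $E=\gamma$, Eq. (A1) identifies its columns as $\int\psi_E'p_*\,dy$ and $\int\psi_E''p_*\,dy$.

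**Invertibility of the response matrix**

Put $m_\pm=k+\frac12\pm iI_*$, so that $p_*\propto(1+iy)^{-m_+}(1-iy)^{-m_-}$. For $n\ge1$, let $J_n^\pm=\int\psi_E(1\pm iy)^{-n}p_*\,dy$. Direct calculation gives

$$L(1\pm iy)^{-n}=(kn+n^2/2)(1\pm iy)^{-n}-n(n+m_\pm)(1\pm iy)^{-n-1}.$$

By the symmetry of $L$,

$$n(n+m_\pm)J_{n+1}^\pm=(E+kn+n^2/2)J_n^\pm . \tag{A2}$$

All these integrals converge near $E=\gamma$. On any compact set they converge for large $n$. Equation (A2) therefore continues each $J_n^\pm$ to $\mathrm{Re}\,E>0$.

Integration by parts near $\gamma$, followed by continuation, shows that the columns of $\mathsf g$ are

$$i(m_+J_1^+-m_-J_1^-),\qquad -(E+iI_*)m_+J_1^+-(E-iI_*)m_-J_1^- .$$

Suppose that $\mathsf g(E)$ is singular. Then both expressions vanish for some nonzero scalar solution $\psi$. Since $E\ne0$, this solution has $J_1^\pm=0$. By Eq. (A2), all its $J_n^\pm$ vanish.

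For large $N$, the function $\int\psi p_*(y-z)^{-N}dy$ then vanishes with all its derivatives at $z=\pm i$. It therefore vanishes off the real axis. Its jump across that axis is a nonzero multiple of $(\psi p_*)^{(N-1)}$, so $\psi p_*$ is a polynomial. If its degree is $j$, then $\psi$ has exponent $2k+1+j$. This gives $E=E_k(2k+1+j)<0$, a contradiction. Lemma 3 follows. ∎

**A Blaschke product**

We turn to Lemma 4. Consider the measure $\mu_0(dt)=b_1\,dt/(\pi\sqrt{t^2-b_1^2})$ on $(b_1,\infty)$. The substitution $t^2=b_1^2+u^2$ gives

$$\int\frac{2t}{t^2-\zeta^2}\,\mu_0(dt)=\frac{b_1}{\sqrt{b_1^2-\zeta^2}} .$$

Setting $\zeta=0$ gives the first identity below. Integrating in $\zeta$ and approaching the real axis, with monotone convergence, gives the second:

$$\int\frac2t\,\mu_0(dt)=1,\qquad \int\ln\left|\frac{t+\zeta}{t-\zeta}\right|\mu_0(dt)=\frac{\pi b_1}{2}\quad(\zeta\ge b_1). \tag{A3}$$

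Restrict $\mu_0$ to $t\le m$ and truncate the logarithmic kernel at height $m$. For large $m$, the first integral is below 1. By Dini's theorem, the second exceeds $r$ throughout $[b_1,b_2]$.

Approximate the restricted measure by atoms of equal mass $1/S_0$, and add one such atom at each remaining point of $\Sigma$. Both strict inequalities persist for large $S_0$. If the atoms are $t_1,\dots,t_d$, then

$$\mathcal B(\zeta)=\prod_{l=1}^d\frac{\zeta-t_l}{\zeta+t_l}\qquad\text{satisfies}\qquad\sum_l\frac2{t_l}<S_0,\qquad \sup_\Sigma|\mathcal B|\le e^{-rS_0}. \tag{A4}$$

Let $\mathcal C$ be the boundary of $\{\mathrm{Re}\,\zeta\ge\eta,\ |\zeta|\le\rho\}$. For small $\eta$ and then large $\rho$, it encloses $\Sigma$, and $|\mathcal B|\ge e^{-\eta S_0}$ on $\mathcal C$. Indeed, $|\mathcal B|\ge\prod_l(t_l-\eta)/(t_l+\eta)$ on the vertical side, and $\mathcal B\to1$ at infinity.

**An entire function**

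Let $n=\lfloor S/S_0\rfloor$. The phase of $\mathcal B(i\omega)$ is monotone and changes by $2\pi d$ along the real $\omega$ axis. Its speed is $\sum_l2t_l/(t_l^2+\omega^2)<S_0$. Hence $1+\mathcal B^n$ has $nd$ imaginary zeros $i\omega_j$. They are separated by more than $2\pi/S$ and satisfy $|\omega_j|\le Cn$.

Round each $\omega_j$ to a nearest point $\omega_j'$ of $(2\pi/S)\mathbb Z$. The rounded points are distinct, so

$$P(\zeta)=(1-e^{-S\zeta})\frac{\prod_l(\zeta-t_l)^n}{\prod_j(\zeta-i\omega_j')}=(1-e^{-S\zeta})\,\frac{2\mathcal B^n}{1+\mathcal B^n}\prod_j\frac{\zeta-i\omega_j}{\zeta-i\omega_j'} \tag{A5}$$

is entire.

Let $\mathrm{Re}\,\zeta\ge\eta$. The last product consists of $O(S)$ factors $1+O(1/S)$, so its modulus is bounded above and below. Also $|1+\mathcal B^n|\ge c/n^2$. Indeed, $\mathcal B^n$ is close to 1 for $|\zeta|\ge Cn$, and $1-|\mathcal B|\ge c/n^2$ otherwise. Therefore

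$$c\,|\mathcal B|^n\le|P|\le CS^2|\mathcal B|^n\qquad\text{for }\mathrm{Re}\,\zeta\ge\eta. \tag{A6}$$

By partial fractions, $P$ is the Laplace transform of a measure $\mu=\delta_0-\delta_S+f(\tau)\,d\tau$ on $[0,S]$. On $\mathrm{Re}\,\zeta=\eta$ we have $|\hat f|\le CS^2$. The first form in Eq. (A5) also gives $|\hat f|\le CS^2/|\zeta|$ for $|\zeta|\ge CS^2$. Plancherel's theorem and the Cauchy-Schwarz inequality then bound the total variation of $\mu$ by $CS^Ce^{\eta S}$.

**Interpolation**

For $\zeta\in\mathcal C$ and $0\le\tau\le S$, put

$$u_\zeta(\tau)=-\int_{(\tau,S]}e^{-\zeta(\tau'-\tau)}\mu(d\tau').$$

Then $|u_\zeta|\le CS^Ce^{\eta S}$ and $\hat u_\zeta(z)=[P(\zeta)-P(z)]/(\zeta-z)$.

Fix a smooth probability density $\varphi$ supported in $(0,1)$, so close to zero that $|\hat\varphi|\ge1/2$ on $D_\rho$. Define

$$\tilde u=\varphi*\frac1{2\pi i}\oint_{\mathcal C}\frac{G(\zeta)}{\hat\varphi(\zeta)P(\zeta)}\,u_\zeta\,d\zeta .$$

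By Eq. (A6), $|1/P|\le Ce^{\eta S}$ on $\mathcal C$. This gives the first bound in Eq. (27) for $\tilde u$.

For $z\in\Sigma$, Cauchy's formula shows that the Laplace transform of $\tilde u$ equals

$$G(z)-\frac{\hat\varphi(z)P(z)}{2\pi i}\oint_{\mathcal C}\frac{G(\zeta)\,d\zeta}{\hat\varphi(\zeta)P(\zeta)(\zeta-z)} .$$

Equations (A4) and (A6) give $|P(z)|\le CS^2e^{-rS}$, and the second bound follows. Since $G$ is real on $\Sigma$, both bounds hold for $u=\mathrm{Re}\,\tilde u$. This proves Lemma 4. ∎
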